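# LIBRA: The Root-n Smoothness Threshold for Treatment-Effect Estimation with Learned Dimension-Reducing Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment-effect estimators for unstructured data compose learned encoders with prediction heads. The usual guarantee requires every component to have a smoothness-to-dimension ratio above $1/2$, although $1/4$ is the threshold for ordinary smoothness classes. We locate the threshold in the surrogate model of Shi and Lyu (2026). We assume bounded outcomes and a common smoothness order for the heads of each stage, and impose no density condition on covariates or surrogates.

Consider a component with $p$ derivatives and $d$ inputs, fed by encoders whose largest dimension-to-smoothness ratio is $\Gamma$. Its effective dimension is $\Gamma+\max(\Gamma,d)$. Let $\sigma$ be the smallest ratio of smoothness to effective dimension. For $\sigma>1/4$, a new estimator, LIBRA (LIbrary-Based Residual Adjustment), attains the nonparametric efficiency bound. If each representation has at least eight fewer coordinates than the embedding it summarizes, no estimator is uniformly root-$n$ consistent for $\sigma<1/4$. If, in addition, every component has $p/d\ge1/4$, the minimax risk is $n^{-\min\{1/2,\,4\sigma/(4\sigma+1)\}+o(1)}$, whether or not the encoders are shared. LIBRA uses exhaustive search.

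## 1 Introduction

**Background.** Trials now record scans, essays and other unstructured objects after treatment, while the primary endpoint is missing for some participants. One can pass embeddings of these objects through trainable encoders, attach a head for each nuisance function, and insert the fitted heads into an orthogonal score. Shi and Lyu (2026) develop this approach as SIRNET. Their inference guarantee assumes small optimization gaps and $s>1/2$, where $s$ is the smallest smoothness-to-dimension ratio among the encoders and heads. This is the requirement that the nuisances be learned faster than $n^{-1/4}$.

For ordinary smoothness classes of a common order, higher-order corrections lower the requirement to $s>1/4$. Those corrections rely on a linear space that approximates the nuisances well. In a composite model, the right space for a head depends on an encoder that is unknown and not identified. It is therefore unclear whether the true threshold is $1/2$, $1/4$, or something else.

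**Contributions.** We show that $s$ does not determine the answer. Regression rates depend on the largest of the components' complexities. For the treatment effect, the complexity of an encoder is added to the dimension of each component that it feeds, which leads to the index $\sigma\in[s/2,s]$. We work throughout with bounded outcomes, overlap, and one integer smoothness order for each encoder and each stage of heads.

Theorem 1 gives efficient inference whenever $\sigma>1/4$. This covers models whose nuisance rate is arbitrarily close to $n^{-1/6}$. Theorem 2 shows that the threshold is sharp when the encoders reduce dimension by at least eight. If also $s\ge1/4$, the two theorems give the exact minimax exponent. In some of these models the uncorrected score is minimax optimal up to a factor $n^{o(1)}$, even though it converges more slowly than $n^{-1/2}$.

## 2 Related Work

**Surrogates and neural nuisance estimation.** Kallus and Mao (2024) derive the efficient score for our sampling scheme. Chernozhukov et al. (2018) and Farrell et al. (2021) give first-order inference with learned nuisances. Regression with composite functions is studied by Juditsky et al. (2009) and Schmidt-Hieber (2020). Shi and Lyu (2026) combine these ideas, and we study the limits of estimation in their model.

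**Higher-order estimation.** The threshold $1/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). For missing-data functionals, Robins et al. (2008, 2009) give higher-order estimators and lower bounds, and Liu et al. (2017) remove the need for a smooth covariate density. Chernozhukov and Shi (2026) and the preprint arXiv:2612.28523 bring higher-order corrections to deep learners. Their root-$n$ conditions involve the nuisance error left outside a working space. We also subtract an estimated second-order bias. The new step is to construct the working spaces from the composite model and to select among them at the minimax cost.

**Structure-agnostic optimality.** Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that first-order estimators are optimal when only the accuracy of the pilot fits is known. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) refine this theory using the approximation and stochastic errors of the learners. Such lower bounds do not establish optimality over a specified smoothness class. Ours holds inside the composite class itself.

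## 3 Setup and Methodology Foundation

### 3.1 Setup

We observe $n$ independent copies of $O=(X,W,S,R,RY)$. Here $X\in[-1,1]^{D_X}$ is a baseline embedding, $W$ is a binary treatment, and $S\in[-1,1]^{D_S}$ is a post-treatment embedding. The indicator $R$ records whether the outcome $Y\in[0,1]$ is observed. Define

$$
\begin{aligned}
e(x)&=\Pr(W=1\mid x), & r(w,x,s)&=\Pr(R=1\mid w,x,s),\\
\tilde\mu(w,x,s)&=\mathbb E[Y\mid w,x,s,R=1], & \mu(w,x)&=\mathbb E[\tilde\mu(w,x,S)\mid w,x].
\end{aligned}
$$

Fix $c_0\in(0,1/4]$ and $K\ge2$.

**Assumption 1 (Ignorability and overlap).** Given $X$, treatment is independent of the potential outcomes and surrogates, and $c_0\le e\le1-c_0$.

**Assumption 2 (Conditional missing at random).** $R\perp Y\mid W,X,S$, and $c_0\le r\le1-c_0$.

These assumptions identify the average treatment effect as $\tau=\mathbb E[\mu(1,X)-\mu(0,X)]$. For an integer $p\ge1$, let $\mathcal H(d,p)$ contain the functions $[-1,1]^d\to[-1,1]$ whose derivatives up to order $p$ are essentially bounded by $K$.

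**Assumption 3 (Smooth sufficient representations).** There are $B=b(X)\in[-1,1]^{d_B}$ and $H=g(B,S)\in[-1,1]^{d_H}$ such that $e,\mu(w,\cdot)$ are functions of $B$, and $r(w,\cdot),\tilde\mu(w,\cdot)$ are functions of $(B,H)$. Each scalar function in row $\ell$ below belongs to $\mathcal H(d_\ell,p_\ell)$.

| $\ell$ | Component | Input dimension $d_\ell$ | Upstream complexity $\Gamma_\ell$ |
|---|---|---|---|
| 1 | baseline encoder $b$ | $D_X$ | $0$ |
| 2 | heads $e,\mu$ | $d_B$ | $d_1/p_1$ |
| 3 | surrogate adapter $g$ | $d_B+D_S$ | $d_1/p_1$ |
| 4 | heads $r,\tilde\mu$ | $d_B+d_H$ | $\max(d_1/p_1,\,d_3/p_3)$ |

This is the model of Shi and Lyu, with a common order for the heads of each stage and without their lower bounds on smoothness. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Let $\mathcal P_{\rm sep}\supset\mathcal P$ be the model in which each nuisance may have its own encoders. The two indices are

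$$
s=\min_\ell\frac{p_\ell}{d_\ell},\qquad
\sigma=\min_\ell\frac{p_\ell}{\Gamma_\ell+\max(\Gamma_\ell,d_\ell)}. \tag{1}
$$

Since $\Gamma_\ell\le1/s$ and $p_\ell\ge1$, we have $s/2\le\sigma\le s$.

**Assumption 4 (Dimension reduction).** $D_X\ge d_B+8$ and $D_S\ge d_H+8$.

Assumption 4 is used only for the lower bound. Constants $c,C$ may depend on the dimensions, the smoothness orders, $K$ and $c_0$. We write $|\cdot|$ for the Euclidean norm and take $n$ large.

### 3.2 Methodological Foundation: The Bias of the Orthogonal Score

Fix an arm $w$. Write $A=\mathbf 1\{W=w\}$, $e_w=\Pr(A=1\mid X)$ and $q=\tilde\mu(w,\cdot)$, and suppress $w$ in $r$ and $\mu$. For fitted nuisances, put

$$
\tilde Y=\hat q+\frac{R(Y-\hat q)}{\hat r},\qquad
\hat\varphi_w=\hat\mu+\frac{A(\tilde Y-\hat\mu)}{\hat e_w}.
$$

Let $\varphi_w$ be the same expression at the true nuisances. Then $\psi=\varphi_1-\varphi_0-\tau$ is the efficient influence function in the nonparametric model, and $V^*=\mathbb E\psi^2$ is the efficiency bound (Kallus and Mao, 2024).

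Let $P$ denote expectation over a new observation, with the fits held fixed. Set

$$
a_1=\frac{e_w}{\hat e_w}-1,\qquad a_2=\frac r{\hat r}-1,\qquad
\beta(X)=P[a_2(q-\hat q)\mid X,A=1].
$$

Because $P[\tilde Y\mid X,A=1]=\mu+\beta$, the bias is

$$
P\hat\varphi_w-P\mu=P[a_1(\mu-\hat\mu)]+P[Aa_2(q-\hat q)/\hat e_w]. \tag{2}
$$

LIBRA estimates both terms and subtracts them.

## 4 LIBRA Details

### 4.1 Architecture

Put $N=n^{2/(4\sigma+1)}$. A *library* consists of $J\le C\log n$ blocks. Block $a$ has a size $k_a\in[\sqrt N,N]$ and a finite list $\Omega_a$ of feature maps. Each $\Phi\in\Omega_a$ has at most $Ck_a$ coordinates and satisfies $\sup_z|\Phi(z)|\le1$. We require

$$
\log|\Omega_a|\le CN/k_a. \tag{3}
$$

The library *represents* $f$ if, for some $\Phi_a\in\Omega_a$ and vectors $c_a$,

$$
\Big\|f-\sum_a\Phi_a^\top c_a\Big\|_\infty\le CN^{-\sigma}\log n,\qquad \max_a|c_a|^2\le C\sqrt N. \tag{4}
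$$

Choosing among $|\Omega_a|$ spaces of dimension $k_a$ costs about $\sqrt{k_a\log|\Omega_a|}+\log|\Omega_a|$ in a residual sum of squares. Condition (3) keeps this cost at $\sqrt N$ for every block.

When $s\ge1/4$, Lemma 4 constructs one library that represents all the nuisances in the model and their pairwise products. Linear combinations of these functions, with known bounded coefficient functions, are represented by multiplying the features by those coefficients, rescaling, and pooling the blocks.

### 4.2 Training Objective

Consider responses $V\in\mathbb R^{n'}$ at points $Z_1,\dots,Z_{n'}$, with $n'\asymp n$. For a choice $\omega=(\Phi_a)_{a\le J}$, let $\mathbf\Phi_\omega$ be the matrix whose $i$th row lists all chosen features at $Z_i$. Define

$$
M_\omega=\Big(I+\frac{\mathbf\Phi_\omega\mathbf\Phi_\omega^\top}{8J}\Big)^{-1},\qquad
Q_\omega=M_\omega+M_\omega\operatorname{diag}(v_\omega)M_\omega,
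$$

where $v_\omega$ solves $(M_\omega\circ M_\omega)v_\omega=\operatorname{diag}(I-M_\omega)$ and $\circ$ is the entrywise product. This adjustment gives $Q_\omega$ a unit diagonal. The expected noise contribution to $V^\top Q_\omega V$ is then the same for every $\omega$, whatever the conditional variances. Inverting $M\circ M$ is a device from heteroskedastic variance estimation (Hartley et al., 1969; Cattaneo et al., 2018).

We estimate the mean square of the regression function at the design points by

$$
\hat{\mathcal E}(V)=\frac1{n'}\Big\{|V|^2-\min_\omega V^\top Q_\omega V\Big\}. \tag{5}
$$

### 4.3 Estimation and Inference

**Corrected estimator.** Split the sample into three folds of nearly equal size. Fit $\hat e_w,\hat r,\hat q$ on the first and $\hat\mu$ on the second, as in Lemma 6. On the third fold, form

$$
\begin{aligned}
U_1&=\frac A{\hat e_w}-1, & V_1&=\frac{A(\tilde Y-\hat\mu)}{\hat e_w},\\
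U_2&=\frac A{\hat e_w}\Big(\frac R{\hat r}-1\Big), & V_2&=\frac{AR(Y-\hat q)}{\hat r}.
\end{aligned}
$$

Use the design variable $X$ for the first pair and $(X,A,S)$ for the second. With $\mathbb P_{n'}$ denoting the fold average, set

$$
\hat\theta_w=\mathbb P_{n'}\hat\varphi_w-\frac14\sum_{j=1}^2\big\{\hat{\mathcal E}(U_j+V_j)-\hat{\mathcal E}(U_j-V_j)\big\}. \tag{6}
$$

**Cross-fitting.** Rotate the folds and average $\hat\theta_1-\hat\theta_0$, with weights proportional to fold size, to obtain $\hat\tau$. Let $\hat V$ be the sample variance of the out-of-fold scores $\hat\varphi_1-\hat\varphi_0$.

### 4.4 Theoretical Guarantees

**Theorem 1 (Upper bound and efficiency).** Suppose $s\ge1/4$, and put $\bar s=\min(s,1/2)$. Then

$$
\sup_{\mathcal P_{\rm sep}}\mathbb E\Big|\hat\tau-\tau-\frac1n\sum_{i=1}^n\psi(O_i)\Big|
\le C\big(n^{-4\sigma/(4\sigma+1)}+n^{-3\bar s/(2\bar s+1)}\big)\log^3n.
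$$

If $\sigma>1/4$, the right side is $o(n^{-1/2})$, and $\sqrt n(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,V^*)$. In that case the interval $\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$, uniformly over laws with $V^*$ bounded away from zero.

Write $\mathcal R_n(\mathcal P)=\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E|\tilde\tau-\tau|$ for the minimax risk.

**Theorem 2 (Lower bound).**

(a) If $s<1/4$, then $\mathcal R_n(\mathcal P)\ge cn^{-4s/(4s+1)}$.

(b) If $s\ge1/4$ and Assumption 4 holds, then for every $\eta>0$ and all large $n$,

$$
\mathcal R_n(\mathcal P)\ge n^{-\min\{1/2,\,4\sigma/(4\sigma+1)\}-\eta}.
$$

Part (a) places the bound of Robins et al. (2009) inside our model. Part (b) is the new obstruction. Together they show that, under Assumption 4, $\sqrt n\,\mathcal R_n(\mathcal P)\to\infty$ whenever $\sigma<1/4$.

**Corollary 3 (Exact exponent).** Suppose $s\ge1/4$ and Assumption 4 holds.

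(i) Both $\mathcal R_n(\mathcal P)$ and $\mathcal R_n(\mathcal P_{\rm sep})$ equal $n^{-\min\{1/2,\,4\sigma/(4\sigma+1)\}+o(1)}$.

(ii) Suppose also that $p_2=1$, $s=p_1/D_X<1/2$ and $d_B\le1/s$. Then this risk is $n^{-2s/(2s+1)+o(1)}$, and the uncorrected cross-fitted score attains it.

Every rational $s\in[1/4,1/2)$ occurs in part (ii): take $d_B=1$ and $p_3,p_4$ large. So the constant $1/2$ in the SIRNET guarantee cannot be lowered in any condition on $s$ alone.

As an illustration, take $D_X=D_S=30$, $d_B=d_H=3$, $p_1=10$ and $p_3=11$. All three models below have $s=1/3$, so first-order theory gives the bound $n^{-2/5}$ for each, up to logarithms.

| $(p_2,p_4)$ | $\sigma$ | Minimax rate, up to $n^{o(1)}$ |
|---|---|---|
| $(1,2)$ | $1/6$ | $n^{-2/5}$ |
| $(2,2)$ | $2/9$ | $n^{-8/17}$ |
| $(2,3)$ | $11/36$ | $n^{-1/2}$ |

## 5 Discussion

**Summary.** Under Assumptions 1–4, efficient inference is possible for $\sigma>1/4$, and uniform root-$n$ estimation is impossible for $\sigma<1/4$. The obstruction can arise even when every component separately exceeds the classical threshold. For $s\ge1/4$, sharing the encoders leaves the minimax exponent unchanged, although it may still help in finite samples.

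**Future directions.** We do not determine whether exact root-$n$ estimation is possible at $\sigma=1/4$, or the exact exponent for $s<1/4$. If the heads of one stage have different orders, the upper bound applies with their minimum and the lower bound with their maximum. Closing that gap would be a natural next step.

**Limitations.** LIBRA uses the model constants and searches over exponentially many feature choices. It shows what is statistically attainable and gives no guarantee for gradient training. The lower bound uses covariate laws with fragmented support, which the model allows. We do not prove it for a uniform design.

# Appendix

## A Collection of Technical Lemmas and Proofs

### A.1 Standard results

All nets are in the sup norm and are chosen inside the class that they cover.

**(F1)** For $m\ge1$, a ball of $W^{p,\infty}([-1,1]^d)$ has an $m^{-p/d}$-net of log-cardinality at most $Cm$ (Kolmogorov and Tikhomirov, 1959).

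**(F2)** Tensor-product splines of degree $p$ on dyadic grids with $k$ cells form nested spaces of dimension at most $Ck$. They approximate a $W^{p,\infty}$ ball within $Ck^{-p/d}$. Their B-splines are nonnegative and sum to one. A spline $u$ has coefficients bounded by $C\|u\|_\infty$ and Lipschitz constant at most $Ck^{1/d}\|u\|_\infty$ (Schumaker, 2007).

**(F3)** Let $\xi$ have independent, centered, bounded entries, and let $D$ have zero diagonal. With probability at least $1-2e^{-t}$,
$$|\xi^\top D\xi|\le C(\|D\|_F\sqrt t+\|D\|_{\rm op}t)$$
(Rudelson and Vershynin, 2013).

**(F4)** With bounded responses and regression function $f_0$, least squares over a finite bounded class $\mathcal F$ satisfies
$$\mathbb E\|\hat f-f_0\|_2^2\le2\min_{f\in\mathcal F}\|f-f_0\|_2^2+C(1+\log|\mathcal F|)/n$$
(Györfi et al., 2002, Theorem 7.1).

### A.2 A library for composite functions

A *network* is a fixed directed acyclic graph with nodes $1,\dots,L$ in topological order. Node $j$ computes $f_j(I_j(z))$, where $f_j\in\mathcal H(d_j,p_j)$ and $I_j(z)$ lists $d_j$ specified coordinates of $z$ or values of earlier nodes. The output is the value of node $L$. Put $s_j=p_j/d_j$. Let $\Gamma_j$ be the maximum of $1/s_i$ over the strict ancestors $i$ of $j$, or zero if there are none.

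**Lemma 4.** Suppose every node satisfies $s_j\ge1/4$ and $p_j\ge\sigma\{\Gamma_j+\max(\Gamma_j,d_j)\}$. Then one library represents the output for all choices of $f_1,\dots,f_L$.

The proof pairs fine details of one component with coarse approximations of the others, in the spirit of the paraproducts of Bony (1981).

*Proof.* The hypothesis gives $s_j\ge\sigma$ and $\sigma\Gamma_j\le1$ for every $j$. By (F1), choose $\bar f_j$ from a net of log-cardinality $C\sqrt N$ so that $\|f_j-\bar f_j\|_\infty\le N^{-s_j/2}$. The output of the network built from the $\bar f_j$ is a single feature, which we place in a block of size $\sqrt N$. Let $\bar I_j$ denote the inputs in that network.

*Telescoping.* Replace $f_j$ by $\bar f_j$ one node at a time, in order. Let $\Delta_l$ be the output before step $l$ minus the output after it. All components are Lipschitz, so $\|\Delta_l\|_\infty\le CN^{-s_l/2}$. If $s_l\ge2\sigma$, this is within the allowed error.

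Suppose $s_l<2\sigma$. Every descendant $j$ of $l$ has $p_j\ge2\sigma\Gamma_j\ge2\sigma/s_l>1$. Thus $p_j\ge2$, and $\nabla f_j$ is Lipschitz. Interpolate linearly between $\bar f_l$ and $f_l$ at step $l$, and write $I_j^t$, $0\le t\le1$, for the resulting inputs. The chain rule gives

$$
\Delta_l=G\cdot(f_l-\bar f_l)\circ\bar I_l,\qquad
G=\int_0^1\sum_{\text{paths }l\to L}\ \prod_{\text{edges }i\to j}\partial_if_j(I_j^t)\,dt.
$$

Here $\partial_i$ differentiates in the input supplied by node $i$, and $G=1$ if $l=L$.

*Entropy of the multiplier.* Put $\nu=2\sigma-s_l\in(0,\sigma]$. For a descendant $j$ of $l$, let $d'=\max(d_j,\Gamma_j)$. Then

$$
\frac{p_j-1}{d_j}\ge\frac{p_j-1}{d'}\ge\sigma-\frac{1-\sigma\Gamma_j}{d'}\ge2\sigma-\frac1{\Gamma_j}\ge\nu. \tag{7}
$$

The multiplier $G$ is bounded. In the sup norm, it is a Lipschitz function of the $f_j$, the $\bar f_j$, and the gradients of the descendants of $l$. By (F1), (7) and $s_j\ge\nu$, the class of all multipliers has a $Cm^{-\nu}$-net of log-cardinality $Cm$. Likewise, if $\Gamma_l>0$, the class of maps $\bar I_l$ has a $Cm^{-1/\Gamma_l}$-net of log-cardinality $Cm$. If $\Gamma_l=0$, the map $\bar I_l$ is known.

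*Blocks.* Take successive differences of spline approximations to $f_l-\bar f_l$. By (F2),

$$
f_l-\bar f_l=\sum_ku_k+O(N^{-s_l}),\qquad\|u_k\|_\infty\le Ck^{-s_l},
$$

where $k$ runs over the grid sizes in $[\sqrt N,N]$. For the coarsest term, the bound uses $\|f_l-\bar f_l\|_\infty\le N^{-s_l/2}$.

In the term $G\cdot u_k\circ\bar I_l$, replace $G$ and $\bar I_l$ by net elements $G_k$ and $I_{l,k}$, taking $m=N/k$. Since $k\ge\sqrt N$, the first replacement costs at most

$$
Ck^{-s_l}(N/k)^{-\nu}=CN^{-\nu}k^{-2(s_l-\sigma)}\le CN^{-\sigma}.
$$

Using $\min(1,x)\le x^{\sigma\Gamma_l}$, the second costs at most

$$
Ck^{-s_l}\min\{1,k^{1/d_l}(N/k)^{-1/\Gamma_l}\}
\le Ck^{-(p_l-\sigma\Gamma_l)/d_l}(N/k)^{-\sigma}\le CN^{-\sigma}.
$$

Create a block of size $k$ whose features are the B-splines evaluated at $I_{l,k}$, multiplied by $G_k$ and by a normalizing constant. Its list satisfies (3). Its coefficient vector has squared norm at most $Ck^{1-2s_l}\le C\sqrt N$, because $s_l\ge1/4$. There are $O(\log n)$ blocks, so (4) follows. ∎

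The lemma applies to each nuisance in $\mathcal P_{\rm sep}$. It also applies to a product of two nuisances, because the multiplication node can be assigned an arbitrarily large smoothness order.

### A.3 Estimating a mean square under an arbitrary design

**Lemma 5.** Fix $Z_1,\dots,Z_{n'}$. Let the $V_i$ be independent and bounded, with means $m_i=f(Z_i)+\beta_i$, where the library represents $f$. Put $\delta_n=n^{-4\sigma/(4\sigma+1)}\log^2n$. Then

$$
\mathbb E\big|\hat{\mathcal E}(V)-|m|^2/n'\big|\le C\big(\delta_n+|\beta|^2/n+|m|/n\big).
$$

*Proof.* Write $\xi=V-m$.

*Matrix bounds.* Form $M,v,Q$ from any subset of the blocks, keeping the constant $8J$. Let $F=I-M$. Then $0\preceq F\preceq I$ and $F\preceq\mathbf\Phi\mathbf\Phi^\top/(8J)$, so $F_{ii}\le1/8$. Row $i$ of $I-M\circ M$ has absolute sum

$$
1-M_{ii}^2+\sum_{j\ne i}F_{ij}^2\le3F_{ii}\le3/8.
$$

The symmetric matrix $M\circ M$ is therefore invertible, and its inverse has norm at most $8/5$ on both $\ell_\infty$ and $\ell_2$. Hence $\|v\|_\infty\le1/5$. Since $M^2\preceq M$,

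$$
Q_{ii}=1,\qquad\tfrac45M\preceq Q\preceq\tfrac65M. \tag{8}
$$

For two such matrices $M,M'$,

$$
(M\circ M)(v-v')=\operatorname{diag}(M'-M)-\{(M-M')\circ(M+M')\}v'.
$$

The rows of $M+M'$ have norm at most $2$. Applying Cauchy–Schwarz to each row gives $|v-v'|\le\frac85\cdot\frac75\|M-M'\|_F$. Expanding $Q-Q'$ then gives

$$
\|Q-Q'\|_F\le\tfrac75\|M-M'\|_F+|v-v'|\le4\|M-M'\|_F. \tag{9}
$$

*Quadratic noise.* Order the blocks so that $k_1\ge\dots\ge k_J$. Let $M_{\omega,a}$ and $Q_{\omega,a}$ use the first $a$ blocks, with $M_{\omega,0}=Q_{\omega,0}=I$. The matrix $M_{\omega,a-1}-M_{\omega,a}$ lies between $0$ and $I$ and has rank at most $Ck_a$. By (8) and (9), the increment $D=Q_{\omega,a}-Q_{\omega,a-1}$ has zero diagonal, $\|D\|_F^2\le Ck_a$ and $\|D\|_{\rm op}\le C$.

This increment depends only on the first $a$ choices. By (3) and the ordering, it takes at most $\exp(CJN/k_a)$ values. Apply (F3) with $t=C(N/k_a)\log n$, take a union bound, and sum over $a$. With probability at least $1-1/n$,

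$$
\max_\omega\big|\xi^\top Q_\omega\xi-|\xi|^2\big|\le C\sqrt N\log^2n. \tag{10}
$$

*Cross term.* There are at most $\exp(C\sqrt N\log n)$ choices of $\omega$, and $|Q_\omega m|^2\le\frac65m^\top Q_\omega m$. By Hoeffding's inequality and Young's inequality, with probability at least $1-1/n$,

$$
2|\xi^\top Q_\omega m|\le m^\top Q_\omega m+C\sqrt N\log n\quad\text{for all }\omega. \tag{11}
$$

*Conclusion.* On the events (10) and (11), every $\omega$ satisfies

$$
-C\sqrt N\log^2n\le V^\top Q_\omega V-|\xi|^2\le2m^\top Q_\omega m+C\sqrt N\log^2n.
$$

For the choice $\omega$ that represents $f$, use (4) and $nN^{-2\sigma}=\sqrt N$ to get

$$
m^\top M_\omega m=\min_c\{|m-\mathbf\Phi_\omega c|^2+8J|c|^2\}\le2|\beta|^2+C\sqrt N\log^2n.
$$

Thus the minimum in (5) is within $C(n\delta_n+|\beta|^2)$ of $|\xi|^2$. Finally, $|V|^2-|\xi|^2=|m|^2+2m^\top\xi$ and $\mathbb E|m^\top\xi|\le C|m|$. The exceptional event contributes $O(1/n)$, because $\hat{\mathcal E}$ is bounded. ∎

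### A.4 Pilot estimators

**Lemma 6.** Put $\rho=n^{-\bar s/(2\bar s+1)}\log n$. There are pilots with $\hat e_w,\hat r\in[c_0,1-c_0]$ and $\hat q,\hat\mu\in[0,1]$ such that, uniformly over $\mathcal P_{\rm sep}$,

$$
\mathbb EP\big[(\hat e_w-e_w)^4+A(\hat r-r)^4+A(\hat q-q)^4\big]\le C\rho^4,\qquad
\mathbb EP(\hat\mu-\mu)^2\le C\rho^2.
$$

*Proof.* Put $\kappa=1/\bar s\ge2$, and clip each nuisance class to its stated range. By (F1) and the Lipschitz property, each class has $t$-nets $\mathcal F_t$ of log-cardinality at most $Ct^{-\kappa}$.

Each of the first three nuisances has the form $f(Z)=\mathbb E[V\mid Z,\iota=1]$, where $V\in[0,1]$ and the indicator $\iota$ is $1$, $A$ or $AR$. We use a multiscale version of the minimum-distance method of Yatracos (1985).

Let $t$ run over the dyadic numbers from $t_n\asymp n^{-1/(2+\kappa)}$ to $1$. At scale $t$, consider the sets $E=\{f_1-f_2>4t\}$ with $f_1,f_2\in\mathcal F_t$. Put $n_E=\sum_i\iota_i\mathbf 1_E(Z_i)$ and $L_t=Ct^{-\kappa}\log n$. Let $\hat f$ be the first element of $\mathcal F_{t_n/4}$ that satisfies

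$$
\Big|\sum_i\iota_i\mathbf 1_E(Z_i)\{V_i-\hat f(Z_i)\}\Big|\le\frac t2n_E+\frac{L_t}t\quad\text{for all }t,E. \tag{12}
$$

If none does, use a fixed element.

By the Hoeffding and Chernoff bounds, the following hold for all $t,E$ with probability at least $1-1/n$:

$$
\Big|\sum_i\iota_i\mathbf 1_E(Z_i)\{V_i-f(Z_i)\}\Big|\le\sqrt{n_EL_t}\le\frac t4n_E+\frac{L_t}t,\qquad
nP[\iota\mathbf 1_E]\le C(n_E+L_t).
$$

On this event, the net element nearest to $f$ satisfies (12), and hence so does $\hat f$.

Choose $f_1,f_2\in\mathcal F_t$ nearest to $\hat f,f$. The corresponding set satisfies $\{\hat f-f>6t\}\subset E\subset\{\hat f-f>2t\}$. Subtracting the two residual sums gives $2tn_E\le\frac34tn_E+2L_t/t$, so $n_E\le2L_t/t^2$. The opposite sign is treated in the same way. Therefore

$$
P[\iota\mathbf 1\{|\hat f-f|>6t\}]\le Ct^{-2-\kappa}(\log n)/n.
$$

Summing over scales, and using $\kappa\ge2$, gives $P[\iota(\hat f-f)^4]\le Ct_n^4\log^2n$. The exceptional event contributes at most $1/n$. For $q$, overlap removes the factor $R$.

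On the second fold, regress $A\hat q$ on the functions $Af(X)$, with $f$ in a $t_n$-net for $\mu$. By Jensen's inequality, the regression function is within $\|A(\hat q-q)\|_2$ of $A\mu$ in $L^2$. Now (F4) and overlap give the bound for $\hat\mu$. ∎

### A.5 A signal hidden by a random encoder

Let $z\in[-1,1]^{D'}$, and write $\mathbf e_i$ for the coordinate vectors. Fix a set $\mathsf H$ of $d$ coordinates, a coordinate $*\in\mathsf H$, an integer $\beta\ge1$, and constants $c_1,\eta>0$. We consider two cases.

* **Unwarped.** $f(z)=h(z_{\mathsf H})$, and $\phi=0$.
* **Warped.** $f(z)=h\big(z_{\mathsf H}+\phi(z_{\mathsf E})\mathbf e_\circ\big)$. Here $\mathsf E$ is a set of $D$ coordinates and $\circ\in\mathsf E\cap\mathsf H$. We require an integer $p$ with $(p-1)|\mathsf E\setminus\mathsf H|>D$, and put $\gamma=D/p$ and $d_{\rm eff}=\gamma+\max(\gamma,d)$.

**Lemma 7.** For all large $n$, there are a product probability measure $\Pi$, a number $\varepsilon>0$, and a finitely supported random pair $(\phi,h)$ with the following properties.

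(a) $\|h\|_{W^{\beta,\infty}}\le c_1$. In the warped case, $\|\phi\|_{W^{p,\infty}}\le1/2$, and $\phi=0$ when $z_\circ=\pm1$.

(b) Integrating over $z_*$ alone gives $\int f\,d\Pi_*=0$ and $\int f^2d\Pi_*=\varepsilon^2$, for $\Pi$-almost every value of the other coordinates.

(c) For an independent copy $f'$, we have $\mathbb E\exp(3n\int ff'd\Pi)\le2$.

(d) In the unwarped case, $\varepsilon^2\ge cn^{-4\beta/(4\beta+d)}$. In the warped case, $\varepsilon^2\ge n^{-4\beta/(4\beta+d_{\rm eff})-\eta}$.

The encoder will receive random slopes along a tree of cubes. Two signals are then nearly orthogonal on a leaf unless their slopes agree along its entire ancestry. The agreeing leaves come from a subcritical branching process.

*Proof.* Constants may depend on $c_1$ and $\eta$.

*Reduction to the unit cube.* It suffices to construct $\Pi$ on $[0,1]^{D'}$ with all the properties except the zero mean. We take $\phi$ compactly supported in $(0,1)^D$ and $h(u)$ compactly supported in $\{0<u_*<1\}$. The map $z_\circ\mapsto z_\circ+\phi$ has slope at least $1/2$ and maps $[0,1]$ onto itself.

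Given this construction, replace $h(u)$ by $h(u)-h(u+\mathbf e_*)$. If $*\in\mathsf E$, also replace $\phi(z)$ by $\phi(z)+\phi(z+\mathbf e_*)$. Then $f(z-\mathbf e_*)=-f(z)$ on the unit cube. Subtracting an independent Bernoulli$(1/2)$ variable from $z_*$ makes the mean zero and leaves $f^2$ and $ff'$ unchanged.

*The head.* Fix an integer $m_0\ge1$ and put $T=2m_0+2$. Take $\chi_0\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi_0(\cdot-j)^2=1$, and set

$$
\chi=\binom{2m_0}{m_0}^{-1/2}\sum_{i=0}^{m_0}(-1)^i\binom{m_0}i\chi_0(\cdot-2i).
$$

The summands have disjoint supports, so $\sum_j\chi(\cdot-j)^2=1$. The support of $\chi$ lies in an open interval of length $T$. Being an $m_0$th difference, $\chi$ is the $m_0$th derivative of a smooth compactly supported function.

Let $\chi_*$ be a rescaled translate of $\chi$, supported in $(0,T^{1-d})$, with $\int\chi_*^2=1$. Let $o$ be a bijection from $(\mathbb Z/T\mathbb Z)^{d-1}$ to $\{0,T^{1-d},\dots,1-T^{1-d}\}$. For $j\in\mathbb Z^d$, define

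$$
\Psi_j(u)=\chi_*\big(u_*-j_*-o(j_{-*})\big)\prod_{i\ne*}\chi(u_i-j_i).
$$

These functions have disjoint supports. The sum $\sum_j\Psi_j^2$ is $1$-periodic in $u_*$. Its mean over a period is $1$, whatever the other coordinates are.

For a small $\delta$ with $1/\delta$ an integer, put $k=\delta^{-d}$, $\varepsilon=c\delta^\beta$, and

$$
h(u)=\varepsilon\sum_j\xi_j\Psi_j(u/\delta).
$$

Here the $\xi_j$ are independent random signs, $0\le j_*<1/\delta$, and $|j_i|\le2/\delta$ for $i\ne*$. A small $c$ gives the bound on $h$ in (a).

In the unwarped case, take $\Pi$ uniform. The second-moment identity in (b) follows from periodicity. Also $\int ff'd\Pi=\varepsilon^2\sum_j\xi_j\xi_j'\nu_j$, where $0\le\nu_j\le C/k$ and $\sum_j\nu_j\le C$. The expectation in (c) is at most $\exp(Cn^2\varepsilon^4/k)$. Taking the least integer $1/\delta$ that makes this at most $2$ proves (c) and (d). We now turn to the warped case.

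*The design.* Fix a depth $L$, and let $\Lambda$ be a large multiple of $4$. Put $\delta=\Lambda^{-(L+1)p}$ and take $m_0>DL+d(L+1)p$.

The *core* of an interval is its middle half. Call $[0,1]$ good at level $0$. Split each good interval into $\Lambda$ equal parts, and call the parts inside its core good at the next level.

On each good interval of level $L$, place a *window* density. It is obtained by rescaling a fixed smooth density supported in $(1/3,1/2)$ to that interval, and convolving with the uniform law on $[0,\delta]$. The window is supported in the core. Under $\Pi$, let the coordinates be independent, each following the equal mixture of the windows.

The density of $\Pi$ is bounded by a constant depending on $L$. The same holds for the density of $u(z)=z_{\mathsf H}+\phi\,\mathbf e_\circ$, because the warp has slope at least $1/2$. Products of good intervals in the coordinates $\mathsf E$ form a tree with branching number $n_b=(\Lambda/2)^D$. It has $m=n_b^L$ leaves, each of probability $1/m$.

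*The encoder.* Put $\mathsf F=\mathsf E\setminus\mathsf H$. Let $\zeta\in C_c^\infty((0,1)^D)$ equal $1$ on $[1/4,3/4]^D$. Give each cube $I$ of the tree an independent label $\theta_I$, uniform on $(4\Lambda^{1-p}\mathbb Z\cap[0,1))^{\mathsf F}$. Let $y^I$ be the coordinates that rescale $I$ to the unit cube. Define

$$
\phi=c\sum_{l=0}^L\ \sum_{I\text{ of level }l}\Lambda^{-lp}\,\zeta(y^I)\,\theta_I^\top y^I_{\mathsf F}.
$$

Cubes of one level have disjoint interiors, so a small $c$ gives the rest of (a).

On the core of a leaf with ancestry $I_0,\dots,I_L$, the function $\phi$ is affine and depends only on $z_{\mathsf F}$. Its slope is $\alpha=c\sum_l\Lambda^{-l(p-1)}\theta_{I_l}$. Moving $z_*$ within its window therefore only translates $u_*$. Within each window, $z_*$ is uniform modulo $\delta$. This proves $\int f^2d\Pi_*=\varepsilon^2$.

*Nonmatching leaves.* For two independent draws, call a leaf *matching* if $\theta_{I_l}=\theta'_{I_l}$ for all $0\le l\le L$. Otherwise, let $l$ be the first level of disagreement. For some $i\in\mathsf F$,

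$$
|\alpha_i-\alpha_i'|\ge c\Lambda^{-l(p-1)}\Big(4\Lambda^{1-p}-\sum_{j\ge1}\Lambda^{-j(p-1)}\Big)\ge c\Lambda^{-(L+1)(p-1)}.
$$

By construction, $h=\delta^{m_0}\partial_\circ^{m_0}h_0$ with $|h_0|\le C\varepsilon$. Take the direction $v=\mathbf e_i-\alpha_i'\mathbf e_\circ$. On the core of the leaf,

$$
\partial_vf'=0,\qquad f=\Big(\frac\delta{\alpha_i-\alpha_i'}\Big)^{m_0}\partial_v^{m_0}\{h_0(u(z))\}.
$$

Fix the coordinates outside $\mathsf E$. Integrate by parts $m_0$ times against the leaf's product window $w_I$, which satisfies $\int|\partial_v^{m_0}w_I|\le C\Lambda^{Lm_0}$. This gives

$$
\Big|\int ff'w_I\Big|\le C\varepsilon^2\big(\delta\Lambda^L\Lambda^{(L+1)(p-1)}\big)^{m_0}=C\varepsilon^2\Lambda^{-m_0}.
$$

*Matching leaves.* Let $Z$ be their number. On these leaves $\phi=\phi'$. Since the bumps have disjoint supports,

$$
\int ff'd\Pi=\varepsilon^2\sum_j\xi_j\xi_j'\nu_j+O(\varepsilon^2\Lambda^{-m_0}), \tag{13}
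$$

where $\nu_j$ is the $\Pi$-integral of $\Psi_j(u(z)/\delta)^2$ over the matching leaves. We have $0\le\nu_j\le C/k$ and $\sum_j\nu_j\le CZ/m$. Using $\cosh x\le\exp\{\min(|x|,x^2/2)\}$,

$$
\mathbb E\Big[e^{3n\varepsilon^2\sum_j\xi_j\xi_j'\nu_j}\,\Big|\,\phi,\phi'\Big]
\le\exp\Big(CZ\min\Big\{\frac{n\varepsilon^2}m,\frac{n^2\varepsilon^4}{km}\Big\}\Big). \tag{14}
$$

Choose the smallest multiple $\Lambda$ of $4$ for which $n\varepsilon^2\le c_2\max(m,\sqrt{km})$. Take $c_2$ small enough that (14) is at most $e^Z$. Then $\Lambda\to\infty$ with $n$. By the choice of $m_0$, the remainder in (13) is $o(1/n)$.

*The branching process.* Two labels agree with probability $\pi=(4\Lambda^{1-p})^{|\mathsf F|}$. Since $(p-1)|\mathsf F|>D$, we have $n_b\pi\to0$. Let $1+x_l$ be the value of $\mathbb Ee^Z$ for a subtree rooted at level $l$. Then

$$
x_L=\pi(e-1),\qquad x_l=\pi\{(1+x_{l+1})^{n_b}-1\}.
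$$

When $n_b\pi\le1/2$, backward induction gives $x_l\le2\pi$ for all $l$. Thus $\mathbb Ee^Z\le1+2\pi$, and (13)–(14) prove (c).

Finally, $m\asymp\delta^{-\gamma L/(L+1)}$. Put $d_L=d_{\rm eff}L/(L+1)$. Minimality of $\Lambda$ gives

$$
n\delta^{2\beta}\asymp\max(m,\sqrt{km})\ge c\delta^{-d_L/2}.
$$

Hence $\varepsilon^2\ge cn^{-4\beta/(4\beta+d_L)}$. A sufficiently large fixed $L$ proves (d). ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Fix an arm and an evaluation fold, and condition on the pilots. Given their design variables, the residuals $U_j,V_j$ have means

$$
\begin{aligned}
u_1&=a_1, & v_1&=(1+a_1)(\mu-\hat\mu+\beta),\\
u_2&=Aa_2/\hat e_w, & v_2&=A(1+a_2)(q-\hat q).
\end{aligned}
$$

Comparing with (2),

$$
\begin{aligned}
&Pu_1v_1+Pu_2v_2-(P\hat\varphi_w-P\mu)\\
&\quad=P[a_1^2(\mu-\hat\mu)]+P[Aa_1a_2(q-\hat q)/\hat e_w]+P[Aa_2^2(q-\hat q)/\hat e_w].
\end{aligned} \tag{15}
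$$

Apply Hölder's inequality with exponents $(4,4,2)$, jointly over the training data and a new observation. By Lemma 6, the expected absolute value of (15) is at most $C\rho^3$. Cauchy–Schwarz and overlap also give $\mathbb EP\beta^2\le C\rho^4$.

Apart from the term $\pm(1+a_1)\beta$, the functions $u_1\pm v_1$ are linear combinations of $1,e,\mu,e\mu$ with known bounded coefficient functions. The functions $u_2\pm v_2$ are such combinations of $1,r,rq$. Lemma 4 therefore supplies libraries for all four means, and these libraries depend only on the model and the pilots.

Apply Lemma 5 conditionally on the relevant design variables, and use $(u+v)^2-(u-v)^2=4uv$. For $j=1,2$,

$$
\mathbb E\Big|\tfrac14\{\hat{\mathcal E}(U_j+V_j)-\hat{\mathcal E}(U_j-V_j)\}-\mathbb P_{n'}u_jv_j\Big|
\le C(\delta_n+\rho^4+\rho/\sqrt n).
$$

By Lemma 6 and boundedness, $u_jv_j$ and $\hat\varphi_w-\varphi_w$ have expected squared $L^2(P)$ norms of order at most $\rho^2$. Their centered fold averages therefore have expected absolute value at most $C\rho/\sqrt n$. Since $\bar s\le1/2$, we have $n^{-1/2}\le\rho^2$. Combining these bounds with (6) and (15) yields

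$$
\mathbb E|\hat\theta_w-\mathbb P_{n'}\varphi_w|\le C(\delta_n+\rho^3).
$$

Taking the contrast between arms and averaging over folds proves the expansion.

If $\sigma>1/4$, then $\bar s>1/4$, so both exponents exceed $1/2$. The score $\psi$ is uniformly bounded, and the Berry–Esseen theorem gives uniform normality when $V^*$ is bounded away from zero. The fitted scores are bounded and uniformly $L^2$-consistent, so $\hat V-V^*\to0$ uniformly in probability. This proves the coverage statement. ∎

### B.2 Proof of Theorem 2

We place the signal of Lemma 7 in one stage of the model. The parametrization follows Robins et al. (2009), and the comparison uses the second-moment method (Ingster and Suslina, 2003).

**Baseline-stage laws.** Take $z=X$ with law $(1+f)\Pi$, and let $e=1/\{2(1+f)\}$. Let $S_1$ be Bernoulli with mean $(1+Wf)/2$, and set the other coordinates of $S$ to zero. Put $Y=H_1=S_1$, and let $R$ be an independent fair coin. Then $\tilde\mu=H_1$, $\mu(1,\cdot)=(1+f)/2$ and $\mu(0,\cdot)=1/2$. We take $*=X_1$.

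**Surrogate-stage laws.** Take $z=(X,S)$ with law $(1+f)\Pi$, and let $W$ be an independent fair coin. Put $r=1/\{2(1+Wf)\}$. Let $Y$ be Bernoulli with mean $(1+Wf)/2$, conditionally independent of $R$. We take $*=S_1$. By Lemma 7(b),

$$
\mu(1,x)=(1+\varepsilon^2)/2,\qquad\mu(0,x)=1/2.
$$

The marginal heads are constant, so they meet every smoothness requirement.

In both constructions, $\tau=\varepsilon^2/2$. The corresponding law $P_0$ with $f=0$ belongs to $\mathcal P$ and has $\tau=0$.

**Membership in the model.** Let $X^\flat$ be the first $d_B$ coordinates of $X$, and let $S^\flat$ be the first $d_H$ coordinates of $S$. Start from $B=X^\flat$ and $H=S^\flat$. In the warped case, add $\phi$ to the coordinate shown in the table.

| Component containing $h$ | Stage | $\mathsf H$ | $\mathsf E$ | Warped coordinate |
|---|---|---|---|---|
| 1 | baseline | $X$ | none | none |
| 2 | baseline | $X^\flat$ | $X$ | $B_1$ |
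| 3 | surrogate | $(X^\flat,S)$ | $X$ | $B_1$ |
| 4, if $\Gamma_4=d_1/p_1$ | surrogate | $(X^\flat,S^\flat)$ | $X$ | $B_1$ |
| 4, if $\Gamma_4=d_3/p_3$ | surrogate | $(X^\flat,S^\flat)$ | $(X^\flat,S)$ | $H_1$ |

For component $\ell$, take $\beta=p_\ell$, and let $p$ be the order of the warped encoder. Then $d=d_\ell$, and in the warped case $d_{\rm eff}=\Gamma_\ell+\max(\Gamma_\ell,d_\ell)$.

For components 2 and 4, the perturbed heads are $1/\{2(1+h)\}$ and $(1+h)/2$. For components 1 and 3, set the first output of that component to $h/c_1$. Then apply the heads $u\mapsto1/\{2(1+c_1u)\}$ and $u\mapsto(1+c_1u)/2$ to that output.

For small $c_1$, Lemma 7(a) and $K\ge2$ put every component in its required ball, and $e,r\in[1/4,3/4]$. Potential outcomes and surrogates can be generated independently of $W$ given $X$. Thus all these laws belong to $\mathcal P$.

**Indistinguishability.** The one-observation likelihood ratio relative to $P_0$ is $1+f(z)\upsilon$, where $\upsilon$ is independent of $z$ under $P_0$. In the baseline stage, $\upsilon$ takes the values $1,-1,2$ with probabilities $1/4,1/4,1/2$. In the surrogate stage, it has that distribution in the treated arm and equals $1$ in the control arm. In both cases $\mathbb E_0\upsilon^2\le3$.

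Let $\bar P$ be the prior mixture of the $n$-fold product laws. Since $\int f\,d\Pi=0$, Lemma 7(c) and Jensen's inequality give

$$
1+\chi^2(\bar P,P_0^{\otimes n})=\mathbb E\Big(1+\mathbb E_0\upsilon^2\int ff'd\Pi\Big)^n\le2.
$$

The total variation distance is therefore at most $1/2$. The targets differ by $\varepsilon^2/2$, so Le Cam's inequality gives

$$
\mathcal R_n(\mathcal P)\ge\varepsilon^2/8. \tag{16}
$$

**Part (a).** Use the unwarped case at a component attaining $s$, and apply (16) and Lemma 7(d).

**Part (b).** Suppose first that $\sigma<1/4$. Since $p_1/d_1\ge1/4$, the minimum defining $\sigma$ is attained at some $\ell\ge2$. Use the warped case there. Assumption 4 gives $|\mathsf E\setminus\mathsf H|\ge8$ and $D\ge9$, while $s\ge1/4$ gives $p\ge D/4$. Hence

$$
(p-1)|\mathsf E\setminus\mathsf H|\ge2D-8>D.
$$

Lemma 7 applies, and (16) proves the claim.

If $\sigma\ge1/4$, take $e=r=1/2$ and compare Bernoulli outcomes with means $1/2$ and $1/2+W/(4\sqrt n)$. The usual two-point bound gives $\mathcal R_n(\mathcal P)\ge c/\sqrt n$. ∎

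### B.3 Proof of Corollary 3

For $s\ge1/4$, we have $3\bar s/(2\bar s+1)\ge1/2$. Part (i) then follows from Theorems 1 and 2(b), together with $\mathcal P\subset\mathcal P_{\rm sep}$.

In part (ii), $\Gamma_2=1/s\ge d_B$, so component 2 contributes $s/2$ to the minimum in (1). Thus $\sigma=s/2$, and the exponent is $2s/(2s+1)$. By (2), Lemma 6 and Cauchy–Schwarz, the uncorrected score has risk at most $C(n^{-1/2}+\rho^2)\le Cn^{-2s/(2s+1)}\log^2n$. ∎
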